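# Exact ℓ¹+ℓ¹ Sparse Inversion for Operators from ℓ² to ℓ¹ with an Order-Optimal Number of Operator Applications

Claude

*Autonomous unpublished manuscript*

We ask how many applications of a bounded operator $K:\ell^2\to\ell^1$ and its adjoint are needed to minimize the $\ell^1+\ell^1$ functional exactly, with or without an additional $\ell^2$ penalty. Only operator applications are counted. Convex subproblems involving the data and previously computed columns are assumed to be solved exactly. Let $\alpha$ be the regularization parameter and $s=\|K\|^2/\alpha^2$. We obtain three results. First, a deterministic dual method returns an exact minimizer after at most $722s+1$ applications, whatever the dimension, the data and the conditioning. Second, for $s\ge75$, every randomized method needs $s/16$ applications in the worst case, even to find the minimizer with 50% relative error and probability $2/3$. Third, under the source condition and given a bound on $\|K\|$, the constrained form of the discrepancy principle with factor $\tau>1$ is solved exactly with a number of applications bounded independently of the noise level.

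## 1. Introduction

Consider an ill-posed linear equation $Ku=y$, where $K:\ell^2\to\ell^1$ is bounded, the solution is sparse, and the available data $y^\delta\in\ell^1$ are corrupted by impulsive noise. Ding, Zhao and Dou [1] study the functional

$$\|Ku-y^\delta\|_1+\alpha\|u\|_1+\frac\beta2\|u\|_2^2,\qquad \alpha>0,\quad\beta\ge0. \tag{1}$$

For $\beta=0$ this is the $\ell^1+\ell^1$ problem, for which they establish convergence rates. For $\beta>0$ they propose a projected gradient iteration in a dual variable confined to a box.

In many inverse problems, the dominant cost is that of applying $K$ and $K^*$. A minimizer of (1) is a finite object, since it has at most

$$s=\|K\|^2/\alpha^2 \tag{2}$$

nonzero entries (Lemma 3). These entries, however, must be located among infinitely many candidates. This suggests the question of the present paper. *Can a minimizer be computed exactly with a number of operator applications depending on $s$ alone, and what is the smallest such number?*

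The usual algorithms produce approximations. This is true of the alternating direction method [2] and of primal-dual methods [3, 4], whose general bounds are of order $1/\varepsilon$ for accuracy $\varepsilon$, up to logarithms. For $\ell^2$ fidelity, Bredies and Lorenz [5] proved linear convergence of iterative thresholding, with a rate depending on the injectivity of $K$ on finite sets of columns. Johnson and Guestrin [6] obtained guaranteed reductions of the duality gap for a working set method. All these bounds tend to infinity as $\varepsilon\to0$.

Exact methods are also known, mainly for $\ell^2$ fidelity. Jin, Lorenz and Schiffler [7] analyzed active set methods for the elastic net. The homotopy method can take exponentially many steps [8], and the work of the recent exact method of Langlois and Darbon [9] can also grow exponentially.

The best bound in terms of $s$ that we can extract from earlier ideas uses an argument of Clarkson [10]. Solve the problem on a working set and add all columns that violate the optimality condition. There are at most $s$ of them. Unless the current solution is already optimal, one of them lies in the support of a fixed minimizer. This gives $O(s^2)$ applications.

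We show that the correct order is $s$. For $s\ge75$, the worst-case number of applications lies between

$$s/16\quad\text{and}\quad 722s+1. \tag{3}$$

The upper bound is deterministic and requires no injectivity, uniqueness, strict complementarity or knowledge of $\|K\|$. The lower bound holds even for randomized methods that only achieve 50% relative error. For operators from $\ell^r$ to $\ell^1$ with $1<r<\infty$, the order is $(\|K\|/\alpha)^{r/(r-1)}$. For $r=1$ there is no bound in terms of $\|K\|/\alpha$. These statements concern operator applications, not the arithmetic cost of the subproblems.

The method combines known tools. One is optimization over a ball [11], whose finite termination was proved by Gruntkowska et al. [12]. It cannot be applied directly to the dual of (1), because the dual objective involves unknown columns and no suitable Hilbert norm on the box is known in advance. We therefore build the norm from the columns as they are found, by the diagonal update of Duchi, Hazan and Singer [13] and McMahan and Streeter [14]. Khintchine's inequality [15] controls the growth of this norm, and the final count resembles the perceptron mistake bound. The lower bound adapts the Wishart matrix argument of Braverman et al. [16]; see [17] for recent lower bounds for linear systems. To our knowledge, neither bound in (3) has appeared before.

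The paper is organized as follows. Section 2 introduces the restricted dual problems. Section 3 presents the algorithm and bounds its cost, and Section 4 proves the lower bound. Section 5 treats the discrepancy principle. Two examples are given in Section 6.

## 2. Dual Problem

*2.1. Notation and Assumptions.* All spaces are real. Finite matrices are included by padding with zeros. We work in a setting slightly more general than (1).

*Assumption 1.* The operator $K:\ell^1\to\ell^1$ is linear and bounded. The function $F:\ell^1\to[0,\infty)$ is convex and satisfies $|F(z)-F(z')|\le\|z-z'\|_1$.

Assumption 1 holds throughout. We minimize over $u\in\ell^1$ the functional

$$J(u)=F(Ku)+\sum_\gamma\varphi(u_\gamma),\qquad \varphi(t)=\alpha|t|+\frac\beta2t^2. \tag{4}$$

Problem (1) corresponds to $F(z)=\|z-y^\delta\|_1$.

Let $a_\gamma=Ke_\gamma$ be the columns of $K$, and let $B$ be the closed unit ball of $\ell^\infty$, which is weak\* compact. We write $\|K\|_{r\to1}$ for the supremum of $\|Ku\|_1$ over finitely supported $u$ with $\|u\|_r\le1$. We put $\|K\|=\|K\|_{2\to1}$ and $r'=r/(r-1)$.

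*Definition 2.* For a finite set $T\subset\mathbb N$ and $\theta>0$, let

$$\kappa(T)=\max_{\sigma\in\{\pm1\}^T}\Big\|\sum_{\gamma\in T}\sigma_\gamma a_\gamma\Big\|_1=\max_{p\in B}\sum_{\gamma\in T}|\langle p,a_\gamma\rangle|,$$

$$N(\theta)=\sup\{|T|:\ T\text{ finite},\ \kappa(T)\ge\theta|T|\}.$$

The function $\kappa$ increases with $T$. The columns indexed by $T$ also define weights, their total mass, and a Hilbert seminorm on $\ell^\infty$:

$$\mu_T(i)=\Big(\sum_{\gamma\in T}a_\gamma(i)^2\Big)^{1/2},\qquad \Lambda(T)=\sum_i\mu_T(i),\qquad |d|_T^2=\sum_i\mu_T(i)\,d_i^2. \tag{5}$$

Since $\mu_T\in\ell^1$, this seminorm is weak\* continuous on bounded sets.

**Lemma 3.** *The following statements hold.*

(i) *$N(\theta)\le(\|K\|_{r\to1}/\theta)^{r'}$ for $1<r<\infty$.*

(ii) *Every minimizer of $J$ has at most $N(\alpha)$ nonzero entries.*

(iii) *$\Lambda(T)\le\sqrt2\,\kappa(T)$ for every finite $T$.*

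*Proof.* Part (i) follows from $\kappa(T)\le\|K\|_{r\to1}|T|^{1/r}$.

For (ii), let $T$ be a finite subset of the support of a minimizer $u$. Subtract $t\sum_{\gamma\in T}\operatorname{sign}(u_\gamma)e_\gamma$ from $u$, with $t>0$ small. The penalty decreases by at least $t\alpha|T|$ and the fidelity increases by at most $t\kappa(T)$. Hence $\kappa(T)\ge\alpha|T|$.

Part (iii) is Littlewood's mixed norm inequality. For independent uniform signs $\sigma_\gamma$, Khintchine's inequality with the best constant [15] states that $\|b\|_2\le\sqrt2\,\mathbb E|\sum_\gamma\sigma_\gamma b_\gamma|$ for all $b\in\mathbb R^T$. Apply it to each row $(a_\gamma(i))_{\gamma\in T}$ and sum over $i$. $\square$

*2.2. Restricted Dual Problems.* The conjugate of $\varphi$ is

$$\varphi^*(q)=\frac{(|q|-\alpha)_+^2}{2\beta}\quad(\beta>0). \tag{6}$$

For $\beta=0$ it equals $0$ on $[-\alpha,\alpha]$ and $+\infty$ elsewhere. For $p\in B$ and $T\subset\mathbb N$, define

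$$\psi(p)=\inf_{z\in\ell^1}\{F(z)+\langle p,z\rangle\},\qquad D_T(p)=\psi(p)-\sum_{\gamma\in T}\varphi^*(\langle p,a_\gamma\rangle), \tag{7}$$

and put $D=D_{\mathbb N}$. For problem (1), $\psi(p)=\langle p,y^\delta\rangle$.

*Remark 4.* Formula (6) differs from formula (45) of [1]. The expression given there is the conjugate of the infimal convolution of the two penalties, rather than of their sum. We use only (6) and (7).

Each $D_T$ is concave and weak\* upper semicontinuous. Moreover, $D\le D_T\le F(0)$ and $D(0)\ge0$. Thus $D$ attains its maximum on $B$, and we fix a maximizer $p^*$. The set

$$C_T=\{p\in B:\ D_T(p)\ge0\}$$

is convex and weak\* compact, and it contains $0$ and $p^*$.

For finite $T$, let $u_T$ be any minimizer of $J$ among vectors supported in $T$. It exists by continuity and coercivity.

**Lemma 5.** *Let $T$ be finite, and suppose that $p\in B$ satisfies*

$$|\langle p,a_\gamma\rangle|\le\alpha\quad\text{for all }\gamma\notin T. \tag{8}$$

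*Then $D_T(p)=D(p)$. If $p$ also maximizes $D_T$ on $B$, then $u_T$ minimizes $J$ on $\ell^1$.*

*Proof.* The first assertion holds because $\varphi^*$ vanishes on $[-\alpha,\alpha]$.

For $u\in\ell^1$ and $v\in B$ we have

$$F(Ku)\ge\psi(v)-\langle v,Ku\rangle,\qquad \varphi(u_\gamma)\ge u_\gamma\langle v,a_\gamma\rangle-\varphi^*(\langle v,a_\gamma\rangle). \tag{9}$$

Summation gives $J(u)\ge D(v)$.

The subdifferential sum and chain rules hold for continuous convex functions [18, Chapter I]. Applied at $u_T$, they give $v\in\ell^\infty$ with $-v\in\partial F(Ku_T)$ and $\langle v,a_\gamma\rangle\in\partial\varphi((u_T)_\gamma)$ for $\gamma\in T$. The Lipschitz condition implies $v\in B$. For this pair, (9) holds with equality for the fidelity and for all $\gamma\in T$. Therefore $J(u_T)=D_T(v)$.

If $p$ maximizes $D_T$, it follows that

$$J(u_T)\le D_T(p)=D(p)\le\inf J.\qquad\square$$

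## 3. Computation of Minimizers

The algorithm stores a finite set $T$, the corresponding columns, and a center $c\in C_T$. It tests the best point of a ball around the center. If this point satisfies (8), the center moves there. Otherwise, one new column is computed and is used to update both the seminorm and the center.

> **Algorithm 1: Dual ball method with adaptive weights.**
>
> Set $T=\emptyset$ and $c=0$. Repeat the following steps.
>
> (1) Choose $p\in\arg\max\{D_T(v):\ v\in B,\ |v-c|_T^2\le\alpha\}$.
>
> (2) Compute $q=K^*p$.
>
> (3) If $|q_\gamma|\le\alpha$ for all $\gamma\notin T$:
> - if $D_T(p)=\max_BD_T$, return $u_T$ and stop;
> - otherwise set $c^+=p$ and $T^+=T$ (*ascent step*).
>
> (4) If instead $|q_\gamma|>\alpha$ for some $\gamma\notin T$, choose one such $\gamma$ and compute $a_\gamma=Ke_\gamma$. Set $g=\operatorname{sign}(q_\gamma)a_\gamma$ and $T^+=T\cup\{\gamma\}$, and choose (*column step*)
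> $$c^+\in\arg\min\{\langle v,g\rangle+\tfrac12|v-c|_{T^+}^2:\ v\in C_{T^+}\}.$$
>
> (5) Replace $(T,c)$ by $(T^+,c^+)$.

The extrema exist by weak\* compactness. The property $c\in C_T$ is preserved, since $D_T(p)\ge D_T(c)\ge0$ in step (1). Each iteration applies $K^*$ once and $K$ at most once. Everything else uses only $F$ and the stored columns.

We measure progress by

$$\Psi=\tfrac12|c-p^*|_T^2,\qquad \Psi^+=\tfrac12|c^+-p^*|_{T^+}^2 .$$

The following standard inequality will be used twice. If $\bar v$ minimizes $h(v)=\langle v,g\rangle+\frac12|v-c|_T^2$ on a convex set $C\subset B$, then

$$h(v)\ge h(\bar v)+\tfrac12|v-\bar v|_T^2\qquad(v\in C). \tag{10}$$

Indeed, the polynomial $t\mapsto h(\bar v+t(v-\bar v))$ has a nonnegative linear coefficient, and its quadratic coefficient is $\frac12|v-\bar v|_T^2$.

**Lemma 6.** *In an ascent step, $\Psi^+\le\Psi-\alpha/2$.*

*Proof.* Consider the convex set $C=\{v\in B:D_T(v)\ge D_T(p)\}$. It contains $p^*$, because Lemma 5 gives

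$$D_T(p^*)\ge D(p^*)\ge D(p)=D_T(p).$$

Since the algorithm did not stop, some $\bar p\in B$ has $D_T(\bar p)>D_T(p)$. Suppose that $v\in C$ and $|v-c|_T^2<\alpha$. For small $t>0$, the point $(1-t)v+t\bar p$ is admissible in step (1). By concavity its value exceeds $D_T(p)$, a contradiction.

Thus $|v-c|_T^2\ge\alpha$ on $C$, with equality at $p$. Inequality (10) with $g=0$, $\bar v=p$ and $v=p^*$ proves the assertion. $\square$

Lemma 6 is the analogue of [12, Theorem 8.1(ii)] for the restricted objective. The next lemma shows that a failed test produces the same decrease, up to two terms whose sums we can control.

**Lemma 7.** *In a column step that adds the index $\gamma$,*

$$\Psi^+\le\Psi-\frac\alpha2+6\big(\Lambda(T^+)-\Lambda(T)\big)+|\langle p^*,a_\gamma\rangle|. \tag{11}$$

*Proof.* Put $\nu_i=\mu_{T^+}(i)-\mu_T(i)\ge0$ and $\Delta=\sum_i\nu_i=\Lambda(T^+)-\Lambda(T)$. By (5),

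$$g_i^2=\mu_{T^+}(i)^2-\mu_T(i)^2\le2\nu_i\,\mu_{T^+}(i).$$

Hence $|g_id_i|\le\nu_i+\frac12\mu_{T^+}(i)d_i^2$, and summation gives

$$|\langle d,g\rangle|\le\Delta+\tfrac12|d|_{T^+}^2\qquad(d\in\ell^\infty). \tag{12}$$

Also, directly from (5),

$$\tfrac12|d|_{T^+}^2\le\tfrac12|d|_T^2+2\Delta\qquad(\|d\|_\infty\le2). \tag{13}$$

Apply (12) and (13) to $d=p-c$. Since $|p-c|_T^2\le\alpha$ and $\langle p,g\rangle>\alpha$, we obtain

$$\langle c,g\rangle\ge\langle p,g\rangle-3\Delta-\frac\alpha2\ge\frac\alpha2-3\Delta.$$

Let $h$ be the function minimized in step (4). Inequality (12) with $d=c^+-c$ yields

$$h(c^+)\ge\langle c,g\rangle-\Delta\ge\frac\alpha2-4\Delta.$$

Inequality (13) with $d=p^*-c$ yields

$$h(p^*)\le|\langle p^*,a_\gamma\rangle|+\Psi+2\Delta.$$

Finally, $p^*\in C_{T^+}$, so (10) for the set $T^+$ gives $\Psi^+\le h(p^*)-h(c^+)$. This proves (11). $\square$

**Theorem 8.** *Suppose that $N(\alpha/19)<\infty$. Then Algorithm 1 returns an exact minimizer of $J$ after at most $N(\alpha/19)+1$ applications of $K^*$ and $N(\alpha/19)$ applications of $K$.*

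*In particular, if $\|K\|_{r\to1}<\infty$ for some $1<r<\infty$, the total number of applications is at most*

$$2\left(\frac{19\|K\|_{r\to1}}{\alpha}\right)^{r'}+1. \tag{14}$$

*For $r=2$ this equals $722\|K\|^2/\alpha^2+1$.*

*Proof.* Suppose that $n$ iterations have been completed without stopping, and let $T$ be the resulting set. Initially $\Psi=0$, and $\Psi$ is never negative. Summing Lemmas 6 and 7 and using Lemma 3(iii), we find

$$\frac{n\alpha}2\le6\Lambda(T)+\sum_{\gamma\in T}|\langle p^*,a_\gamma\rangle|\le(6\sqrt2+1)\,\kappa(T).$$

Since $12\sqrt2+2<19$, and each iteration adds at most one index,

$$n\alpha\le19\,\kappa(T),\qquad |T|\le n. \tag{15}$$

Enlarge $T$ to a set of exactly $n$ indices. This does not decrease $\kappa$, so $n\le N(\alpha/19)$.

The algorithm therefore stops by iteration $N(\alpha/19)+1$, and its last iteration does not apply $K$. The output is a minimizer by Lemma 5. Bound (14) follows from Lemma 3(i). $\square$

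*Remark 9.* The output remains exact if the adjoint is evaluated only roughly. Suppose that step (2) returns $q$ with $\|q-K^*p\|_\infty\le\alpha/4$. Use the threshold $3\alpha/4$ in steps (3) and (4), and the squared radius $\alpha/2$ in step (1). A successful test still implies (8), while a failed test gives $\langle p,g\rangle>\alpha/2$. Both lemmas then hold with the decrease $\alpha/4$. Theorem 8 holds with $38$ in place of $19$.

## 4. Lower Bound

In this section, an *algorithm with $Q$ applications* knows $\alpha$, $\beta$ and $y^\delta$. It evaluates $K$ or $K^*$ at no more than $Q$ vectors and then returns a vector $\hat u$. Each choice may depend measurably on the earlier answers and on a random seed. There is no other restriction.

We reduce the minimization of (1) to the search for a null vector of a random matrix, in the sense that a solver for the former performs the latter. The conditioning argument in the next lemma follows the idea of [16].

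**Lemma 10.** *Let $G$ be an $(n-1)\times n$ matrix with independent standard Gaussian entries, let $W=G^{\mathsf T}G$, and let $z$ be a unit vector in $\ker G$. Suppose that $v_1,\dots,v_k\in\mathbb R^n$, with $k<n$, are chosen successively, each as a measurable function of the preceding products $Wv_i$. If $U$ is their span and $P_U$ the orthogonal projection onto it, then*

$$\mathbb E\|P_Uz\|_2^2\le\frac{k}{n-k+1}.$$

*Proof.* We may assume that the $v_j$ are orthonormal. To see this, orthonormalize each new vector, and replace it by a new orthogonal unit vector if it lies in the previous span. The original products can be recovered, and the span can only grow.

Let $U_j=\operatorname{span}(v_1,\dots,v_j)$ and $H_j=GU_j$. Let $\mathcal F_j$ be the $\sigma$-field generated by $Gv_i$ and $Wv_i$ for $i\le j$. We claim that for $j<k$, almost surely $\dim H_j=j$, and that given $\mathcal F_j$ the map

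$$G_j=P_{H_j^\perp}G|_{U_j^\perp}:\ U_j^\perp\to H_j^\perp$$

is standard Gaussian.

This is clear for $j=0$. Assume it for some $j<k-1$, and put $v=v_{j+1}$ and $w=G_jv$. Almost surely $w\ne0$, and $H_{j+1}=H_j\oplus\mathbb Rw$. The operator $G^{\mathsf T}P_{H_j}$ is $\mathcal F_j$-measurable, since $G^{\mathsf T}(Gv_i)=Wv_i$. Because $w\perp GU_j$, we have

$$Gv=P_{H_j}Gv+w,\qquad Wv=G^{\mathsf T}P_{H_j}Gv+G_j^{\mathsf T}w.$$

Thus $\mathcal F_{j+1}$ is generated by $\mathcal F_j$, $w$ and $G_j^{\mathsf T}w$.

Given $\mathcal F_j$ and $w$, the restriction of $G_j$ to $U_{j+1}^\perp$ is standard Gaussian. Its component along $w$ determines $G_j^{\mathsf T}w$. This component is independent of the component orthogonal to $w$, which is $G_{j+1}$. The claim follows.

Consequently, given $\mathcal F_j$, the kernel of $G_j$ is a uniformly distributed line in the $(n-j)$-dimensional space $U_j^\perp$. From $Gz=0$ and $GU_j=H_j$ we get $G_jP_{U_j^\perp}z=0$. The vector $P_{U_j^\perp}z$ therefore lies on this line, and its norm is at most one. Since $v_{j+1}\in U_j^\perp$ is $\mathcal F_j$-measurable,

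$$\mathbb E\big[\langle z,v_{j+1}\rangle^2\mid\mathcal F_j\big]\le\frac1{n-j}.$$

Summing over $j=0,\dots,k-1$ completes the proof. $\square$

Let $\mathcal K_n$ be the class of $(n+2)\times2n$ matrices satisfying

$$\|Ku\|_1\le\alpha(\|u\|_1+\|u\|_\infty)\qquad(u\in\mathbb R^{2n}). \tag{16}$$

**Theorem 11.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha>0$, $\beta\ge0$ and $n\ge25$, and let $J$ be the functional (1). Suppose that, whenever $K\in\mathcal K_n$ and $J$ has a unique minimizer $u^*$, an algorithm with $Q$ applications returns with probability at least $2/3$ a vector $\hat u$ such that*

$$\|\hat u-u^*\|_2\le\tfrac12\|u^*\|_2\qquad\text{or}\qquad J(\hat u)\le(1+c_0n^{-9})J(u^*). \tag{17}$$

*Then $Q\ge n/5$.*

*Proof. Step 1: a random injective map.* Take $G$, $W$ and $z$ from Lemma 10, and define $Ax=(x_1,Wx)\in\mathbb R^{n+1}$. We show that for $L=Cn^3$, with an absolute constant $C\ge1$, the event

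$$\|x\|_1\le L\|Ax\|_1\quad\text{and}\quad\|Ax\|_1\le L\|x\|_\infty\qquad\text{for all }x\in\mathbb R^n \tag{18}$$

has probability at least $0.9$.

Since $\mathbb E|W_{ij}|\le n$, Markov's inequality gives $\sum_{i,j}|W_{ij}|\le20n^3$ with probability at least $0.95$. This implies the second inequality in (18).

Write $G=(b,H)$, where $b$ is the first column. An $m\times m$ standard Gaussian matrix $H$ satisfies $\mathbb P(\|H^{-1}\|_{2\to2}\ge\xi)\le2.35\sqrt m/\xi$ for $\xi>0$ [19]. Hence $\|H^{-1}\|_{2\to2}\le47\sqrt n$ with probability at least $0.95$. If a tilde denotes deletion of the first entry, then

$$\tilde x=(H^{\mathsf T}H)^{-1}\widetilde{Wx}-x_1H^{-1}b.$$

On the two events above, $\|b\|_2^2=W_{11}\le20n^3$, and so $\|x\|_1\le C'n^{5/2}\|Ax\|_1$ with an absolute constant $C'$. This proves the assertion about (18). We set $c_0=1/(16C^3)$.

*Step 2: the instance.* Put $\varepsilon=\alpha/(2L)$ and $\lambda=\alpha/(8L^2)$, and choose $t>0$ with $\beta Lt\le\lambda$. For $u=(u',u'')\in\mathbb R^n\times\mathbb R^n$, write $x(u)=u'-u''$. Define

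$$Ku=\Big((\alpha-\lambda)\sum_\gamma u_\gamma,\ \ \varepsilon Ax(u)\Big),\qquad y^\delta=(\alpha Lt,\ \varepsilon te_1). \tag{19}$$

The first row nearly cancels the $\ell^1$ penalty on nonnegative vectors. The data do not depend on $G$. Since $W$ is symmetric, each application of $K$ or $K^*$ can be carried out with one product with $W$.

In the rest of this step and in Step 3, assume (18). Then (16) holds. Also $z_1\ne0$, because $A$ is injective. Let

$$x^*=tz/z_1,\qquad u^*=(x^*_+,x^*_-),$$

where $x^*_\pm$ are the positive and negative parts. We have $Ax^*=te_1$, $\|x^*\|_1\le Lt$ and $\|u^*\|_2=\|x^*\|_2\ge t$.

*Step 3: $u^*$ is the unique minimizer.* Put $w=\lambda\operatorname{sign}(x^*)+\beta x^*$, so that $\|w\|_\infty\le2\lambda$. By (18), the functional $Ax\mapsto\langle w,x\rangle/\varepsilon$ has norm at most $2\lambda L/\varepsilon=1/2$ with respect to $\|\cdot\|_1$. The Hahn–Banach theorem gives $\pi\in\mathbb R^{n+1}$ with $\|\pi\|_\infty\le1/2$ and $\varepsilon A^{\mathsf T}\pi=w$.

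For $p=(1,\pi)\in B$ we obtain

$$q=K^*p=\big((\alpha-\lambda)\mathbf 1+w,\ (\alpha-\lambda)\mathbf 1-w\big).$$

On the support of $u^*$ we have $q_\gamma=\alpha+\beta u^*_\gamma$. Elsewhere $0<\alpha-3\lambda\le q_\gamma\le\alpha-\lambda$. Now

$$J(u)-D(p)=\Big(\|y^\delta-Ku\|_1-\langle p,y^\delta-Ku\rangle\Big)+\sum_\gamma\Big(\varphi(u_\gamma)+\varphi^*(q_\gamma)-u_\gamma q_\gamma\Big), \tag{20}$$

and every bracket is nonnegative. All of them vanish at $u^*$. Indeed, $q_\gamma\in\partial\varphi(u_\gamma^*)$, and $y^\delta-Ku^*$ has a positive first entry and no other nonzero entry.

Thus $u^*$ is a minimizer. The first bracket of (20) also gives

$$J(u)-J(u^*)\ge\frac\varepsilon2\|A(x(u)-x^*)\|_1\ge\frac{\alpha}{4L^2}\|x(u)-x^*\|_1. \tag{21}$$

Every minimizer therefore has $x(u)=x^*$. By (20) it also vanishes wherever $|q_\gamma|<\alpha$, that is, outside the support of $u^*$. Hence it equals $u^*$. Finally,

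$$J(u^*)=\alpha Lt+\lambda\|x^*\|_1+\frac\beta2\|x^*\|_2^2\le2\alpha Lt. \tag{22}$$

*Step 4: conclusion.* Suppose that (18) and (17) hold, and let $\hat x=x(\hat u)$. The first alternative in (17) gives

$$\|\hat x-x^*\|_2\le\sqrt2\,\|\hat u-u^*\|_2\le\|x^*\|_2/\sqrt2.$$

The second, combined with (21), (22) and $c_0n^{-9}=1/(16L^3)$, gives $\|\hat x-x^*\|_2\le t/2\le\|x^*\|_2/2$. In either case, $\|P_Uz\|_2^2\ge1/2$ for every subspace $U$ containing $\hat x$. This happens with probability at least $0.9\cdot\frac23=0.6$.

Assume that $Q<n/5$. Run the algorithm on (19), stopping it after $Q$ applications also when (18) fails. Let $U$ be spanned by $\hat x$ and the vectors multiplied by $W$. Applying Lemma 10 with $k=Q+1$ for each value of the seed, we get

$$0.3\le\mathbb E\|P_Uz\|_2^2\le\frac{Q+1}{n-Q}<\frac14+\frac5{4n}\le0.3,$$

a contradiction. $\square$

**Corollary 12.** *Fix $\alpha>0$, $\beta\ge0$ and $s\ge75$. On the class of problems (1) with $\|K\|^2\le s\alpha^2$, an exact minimizer can be computed with at most $722s+1$ applications. An algorithm that achieves relative $\ell^2$ error at most $1/2$ with probability at least $2/3$, on all problems of this class with a unique minimizer, needs at least $s/16$ applications.*

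*Proof.* The first assertion is Theorem 8. For the second, take $n=\lfloor s/3\rfloor\ge25$. By (16), every $K\in\mathcal K_n$ has $\|K\|^2/\alpha^2\le(\sqrt{2n}+1)^2\le3n\le s$. Theorem 11 gives $Q\ge n/5\ge(s-3)/15\ge s/16$. $\square$

*Remark 13.* By (16), matrices in $\mathcal K_n$ satisfy $(\|K\|_{r\to1}/\alpha)^{r'}\le2^{r'+1}n$. Hence (14) has the optimal order for each fixed $1<r<\infty$. They also satisfy $\|K\|_{1\to1}\le2\alpha$ for every $n$. No bound depending only on $\|K\|_{1\to1}/\alpha$ is therefore possible.

## 5. Choice of Parameter α

When the noise level $\delta$ is known, the discrepancy principle leads to the constrained problem

$$\min\|u\|_1\quad\text{subject to}\quad\|Ku-y^\delta\|_1\le\tau\delta, \tag{23}$$

which is problem (25) of [1] with equal weights. We solve it with the fidelity

$$F(z)=\big(\|z-y^\delta\|_1-\tau\delta\big)_+ , \tag{24}$$

which satisfies Assumption 1.

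> **Algorithm 2: Discrepancy principle.**
>
> Let $M\ge\|K\|$ be given. For $j=0,1,2,\dots$, run Algorithm 1 with the fidelity (24), $\beta=0$ and $\alpha=2^{-j}M$. Stop when its output satisfies the constraint in (23).

The constraint can be checked from the stored columns, without further applications of $K$.

**Theorem 14.** *Let $\tau>1$, $\delta\ge0$ and $\|K\|\le M<\infty$. Suppose that $0\ne u^\dagger\in\ell^1$ satisfies $\|Ku^\dagger-y^\delta\|_1\le\delta$ and the source condition $K^*\eta\in\partial\|\cdot\|_1(u^\dagger)$ for some $\eta\in\ell^\infty$. Then Algorithm 2 returns an exact solution of (23) after at most*

$$4000\left(\frac{\tau+1}{\tau-1}\right)^2M^2\|\eta\|_\infty^2 \tag{25}$$

*applications of $K$ and $K^*$.*

*Proof.* On the feasible set of (23), $J$ equals $\alpha\|\cdot\|_1$. A feasible minimizer of $J$ therefore solves (23).

We claim that every minimizer $u$ of $J$ is feasible when

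$$\alpha\le\bar\alpha:=\frac{\tau-1}{(\tau+1)\|\eta\|_\infty}.$$

Suppose instead that $\rho=\|Ku-y^\delta\|_1>\tau\delta$. Near $u$, the functional $J$ differs by a constant from $\|K\cdot-y^\delta\|_1+\alpha\|\cdot\|_1$. Thus $u$ minimizes the latter locally, and by convexity globally. Comparing with $u^\dagger$ and using the source condition, we find

$$\rho\le\delta+\alpha\big(\|u^\dagger\|_1-\|u\|_1\big)\le\delta+\alpha\langle\eta,K(u^\dagger-u)\rangle\le\delta+\frac{\tau-1}{\tau+1}(\rho+\delta).$$

This gives $\rho\le\tau\delta$, a contradiction.

Since $u^\dagger\ne0$, we have $1=\|K^*\eta\|_\infty\le M\|\eta\|_\infty$, and so $\bar\alpha<M$. The first index $l$ with $2^{-l}M\le\bar\alpha$ therefore satisfies $2^l<2M/\bar\alpha$. Algorithm 2 stops by this index. By Theorem 8, its cost is at most

$$\sum_{j=0}^{l}723\cdot4^j\le964\cdot4^l\le3856\,M^2/\bar\alpha^2,$$

which implies (25). $\square$

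*Remark 15.* If $K$ also has the finite basis injectivity property, solutions of (23) are within $O(\delta)$ of $u^\dagger$ in $\ell^2$; see [20] or the proof of [1, Theorem 9]. By Theorem 14, this rate is attained with a number of operator applications that stays bounded as $\delta\to0$. The algorithm does not need to know $\eta$.

## 6. Examples

*6.1. Many Relevant Columns.* Let $K$ be the $2^d\times d$ matrix whose rows are $2^{-d}\sigma$ for $\sigma\in\{\pm1\}^d$. Then

$$\|u\|_\infty\le\|Ku\|_1=\mathbb E|\langle\sigma,u\rangle|\le\|u\|_2.$$

Take $\alpha<1$, $\beta=0$ and $y^\delta=a_\gamma$. The functional (1) is at least $|u_\gamma-1|+\alpha\|u\|_1$, with equality at $e_\gamma$. Its unique minimizer is therefore $e_\gamma$.

Thus each of the $d$ columns is needed for some data, and none can be discarded in advance. Nevertheless, Algorithm 1 uses at most $722/\alpha^2+1$ applications for all data and every $d$.

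*6.2. Compressed Sensing.* Inequality (15) involves only sparse vectors, and so it can give more than (14). Let $K$ be an $m\times d$ standard Gaussian matrix and $k$ a positive integer. Put $n=1445k$, and suppose that

$$n\le d,\qquad m\ge4n\log(2d),\qquad\alpha\ge m/\sqrt k.$$

For a fixed $u\in\{0,\pm1\}^d$ with $n$ nonzero entries, Gaussian concentration gives $\mathbb P(\|Ku\|_1>2m\sqrt n)\le e^{-m/2}$. There are at most $(2d)^n$ such vectors. With probability at least $1-e^{-m/4}$, therefore,

$$\kappa(T)\le2m\sqrt n<\alpha n/19\qquad\text{whenever }|T|\le n.$$

On this event, (15) shows that Algorithm 1 stops within $1445k$ iterations. This holds simultaneously for all data and all $\beta\ge0$, whatever the number and size of the outliers.

## 7. Conclusion

For bounded operators from $\ell^2$ to $\ell^1$, the worst-case number of operator applications needed to minimize the $\ell^1+\ell^1$ functional has order $\|K\|^2/\alpha^2$ once this quantity is large. In this cost model, an exact minimizer costs at most a constant factor more than one with 50% relative error. Neither randomization nor an additional $\ell^2$ penalty changes the order.

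We have not bounded the arithmetic cost of the subproblems, optimized the constants, or tested the method numerically. Whether the subproblems can be replaced by a few inexpensive projected gradient steps, with the same number of operator applications, remains open.
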